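# Nonovershooting Stabilizers and Safety Filters by Bhat–Bernstein Feedback, and a Threshold at $\sqrt e$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The homogeneous nonovershooting stabilizer of Polyakov and Krstic for the chain of $n$ integrators uses an implicitly defined norm, and for $n\ge3$ their safety filter clips the nominal control from both sides. They left open how to tune explicit homogeneous laws for the same purpose. We settle this for the Bhat–Bernstein law. For every $n\ge2$ and every exponent $\alpha\in(0,1)$ we give closed-form gains and barrier functions. With these gains the law is globally finite-time stabilizing, and the plain minimum filter leaves invariant a cone in the safe half-space. A bounded variant has the same properties. We then locate the limit of the tuning by the coefficients of $(s+\lambda)^n$. Fix $n\ge2$ and $\lambda\ne\sqrt e$, and let $\alpha$ be close enough to $1$. The filter started at rest keeps the output negative until the state reaches the origin, whatever the nominal control, if and only if $\lambda<\sqrt e$.

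## I. Introduction

A nonovershooting stabilizer drives a system to a setpoint on the boundary of its safe set without leaving that set. Krstic and Bement [2] obtained exponential stabilizers of this kind by backstepping. Such a feedback can also serve as a safety filter, which overrides a user's unsafe commands [3], [4]. Polyakov and Krstic [1] achieved finite settling time for the integrator chain by converting a linear nonovershooting law into a homogeneous one. Their method has been extended to multi-input plants [5] and to consensus [6]. All three designs evaluate a homogeneous norm given by an implicit equation, which [1] regards as the chief drawback of the method.

### A. Explicit homogeneous stabilization

Finite-time stabilizers that avoid an implicit norm have long been available [7]–[9]. The simplest is the law of Bhat and Bernstein [7],
$$u=-\sum_{i=1}^n k_i|x_i|^{\alpha_i}\operatorname{sign}x_i,\qquad \alpha_i=\frac{1}{1+(n+1-i)\nu},\qquad \nu=\frac1\alpha-1, \tag{1}$$
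where $\alpha=\alpha_n\in(0,1)$. The end of [1, Sec. IV] leaves open how to find barrier functions and nonovershooting parameters for these algorithms. We answer the question for (1).

Stability alone is already understood. If $s^n+k_ns^{n-1}+\dots+k_1$ is Hurwitz, then (1) is globally finite-time stabilizing for all $\alpha$ close to $1$ [7]. Levant [10], [12] and Ding, Levant and Li [11] prove stability of sum-of-powers laws and related laws for recursively chosen gains. Our bounded law is a variant of the quasi-continuous controller of [11], and our layer-by-layer convergence argument follows the spirit of those papers. What we add is an explicit invariant cone that survives every one-sided modification of the control.

### B. One-sided safety filters

The filter $u=\min\{u_{\rm nom},u_{\rm h}\}$ never weakens a command to retreat from the boundary. In [1] it is justified for $n\le2$. For larger $n$ a lower clipping is added, whose construction requires a diagonal solution of two matrix inequalities. Appendix C shows that the diagonal solution used in the arXiv version of [1] does not exist for $n\ge5$. We show that, with (1), the minimum filter suffices in every order.

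The gains of [1] are the coefficients of $(s+\lambda)^n$, with $\lambda$ raised until the initial state is covered. For (1) this rule works in reverse: small $\lambda$ is safe and large $\lambda$ overshoots. As $\alpha\to1$, the transition occurs at $\lambda=\sqrt e$ in every order.

### C. Contributions and organization

The paper provides:

1. closed-form nonovershooting finite-time stabilizers and barrier functions for all $n\ge2$ and $\alpha\in(0,1)$, together with a bounded variant (Theorem 1);
2. finite-time safety filters without lower clipping (Theorem 2);
3. the sharp threshold $\sqrt e$ for safety from rest under the gains of $(s+\lambda)^n$, for $\alpha$ near $1$ (Theorem 3).

Sections II and III state the problem and introduce coordinates. Section IV treats stabilization and Section V treats filters. Section VI solves the double integrator exactly, and Section VII concludes. Section VIII contains auxiliary proofs.

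### D. Notation

- $\lceil a\rfloor^q=|a|^q\operatorname{sign}a$, and $\operatorname{dz}(a,c)=\max\{|a|-c,0\}\operatorname{sign}a$ is the dead zone of width $c\ge0$.
- $\Sigma_-=\{x\in\mathbb R^n:x_1\le0\}$ is the safe set. A *rest state* is $(-c,0,\dots,0)^{\rm T}$ with $c>0$.
- $D_+$ and $D^+$ are the lower and upper right Dini derivatives.
- $\mathrm{He}_n(s)=\sum_j\frac{n!}{j!(n-2j)!}(-\frac12)^js^{n-2j}$ is the Hermite polynomial. Its zeros $\theta_1<\dots<\theta_n$ are real, simple and symmetric about $0$ [15].

## II. Problem statement

For $n\ge2$, consider
$$\dot x_i=x_{i+1}\quad(i<n),\qquad \dot x_n=u. \tag{2}$$
The first task is that of [1]. Given $x_0\in\operatorname{int}\Sigma_-$ and $T>0$, find a globally finite-time stabilizing feedback $u_{\rm h}$ whose trajectory from $x_0$ stays in $\Sigma_-$ and vanishes for $t\ge T$. We require $u_{\rm h}$ to be explicit.

The second task is to decide when the filter
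$$u=\min\{u_{\rm nom}(t),u_{\rm h}(x)\} \tag{3}$$
prevents overshoot for every piecewise continuous nominal control $u_{\rm nom}$.

Our feedbacks are continuous away from the origin. If one is discontinuous at the origin, solutions are understood in the sense of Filippov. Uniqueness of solutions is not assumed, and every safety or stability claim concerns all solutions.

## III. Preliminaries: power coordinates

We treat two cases together: $p=1$ with any $\nu>0$, and $p=0$ with $\nu=1$. Put $p_i=p+(n+1-i)\nu$ for $1\le i\le n+1$, so that $p_1>\dots>p_n\ge1$. For gains $k_i>0$ define
$$z_i=-k_i\lceil x_i\rfloor^{1/p_i},\qquad S_j=\sum_{i\le j}z_i,\qquad M_j=\max_{i\le j}|z_i|,$$
and
$$u_{\rm h}(x)=M_n^{\,p-1}S_n,\qquad u_{\rm h}(0)=0. \tag{4}$$
For $p=1$ this is (1). For $p=0$ it satisfies $|u_{\rm h}|\le n$ and has the same homogeneity as the controller of [1].

Set $k_{n+1}=1$ and $\omega_i=k_i^{p_i}/k_{i+1}^{p_{i+1}}$. Then (2) becomes
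$$\frac{d}{dt}\lceil z_i\rfloor^{p_i}=\omega_i\lceil z_{i+1}\rfloor^{p_{i+1}}\quad(i<n),\qquad \frac{d}{dt}\lceil z_n\rfloor^{p_n}=-\omega_nu. \tag{5}$$

For $L>0$, the feedback
$$u_{\rm h}^L(x)=L^nu_{\rm h}(x_1,x_2/L,\dots,x_n/L^{n-1}) \tag{6}$$
has the outputs $x_1(Lt)$, where $x_1(t)$ ranges over the outputs under $u_{\rm h}$. For $p=1$ it is again of the form (1), with gains $L^{n-(i-1)\alpha_i}k_i$.

## IV. Explicit stabilization without overshoot

### A. Gains and barrier functions

Our tuning rule is
$$\frac{\omega_j}{\omega_{j-1}}\ge Q:=(8n\,16^n)^{p_1+1},\qquad j=2,\dots,n. \tag{7}$$
For example, $k_i=Q^{-(n-i)(n-i+1)/(2p_i)}$ satisfies it. We make no attempt to reduce $Q$. In the linear limit the ratio in (7) is $k_j^2/(k_{j-1}k_{j+1})$, the quantity in Kurtz's test for real roots [13].

With $\delta_j=4^{-j}$, define
$$\phi_j=z_j+\sum_{i<j}\operatorname{dz}\Big(z_i,\frac{\delta_jM_j}{n}\Big)+2\delta_jM_j,\qquad \Omega=\{x:\phi_1\ge0,\dots,\phi_n\ge0\}.$$
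The dead zones hide the infinite slopes of the fractional powers. By construction,
$$S_j+\delta_jM_j\le\phi_j\le S_j+3\delta_jM_j. \tag{8}$$
Since $\phi_1=z_1+|z_1|/2$, we have $\Omega\subset\Sigma_-$. By (8), $\Omega$ contains every state with $S_1,\dots,S_n\ge0$. In particular, it contains the nonpositive orthant.

**Lemma 1.** *Let (7) hold and fix $j$. Consider a solution of (2) on an interval starting at $t_0$. If $j<n$, assume $\phi_{j+1}\ge0$ throughout. If $j=n$, assume $u\le u_{\rm h}(x)$ for almost all $t$ with $x(t)\ne0$. Then:*

- *once $\phi_j$ is nonnegative, it remains so;*
- *$\phi_j\ge0$ for $t\ge t_0+CM_j(t_0)^\nu/\omega_j$, where $C$ depends only on $n,p,\nu$.*

*Proof.* Take an instant at which $\phi_j<0$, and write $M=M_j>0$. By (8), $S_j\le-\delta_jM$.

1) We first bound the motion of $z_j$ from below. If $j<n$, then (8) and $M_{j+1}\le M+|z_{j+1}|$ give
$$z_{j+1}+3\delta_{j+1}|z_{j+1}|\ge(\delta_j-3\delta_{j+1})M=\delta_jM/4.$$
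Hence $z_{j+1}\ge\delta_jM/8$. If $j=n$, then $-u\ge\delta_nM_n^p$ almost everywhere nearby. In both cases (5) and $|z_j|\le M$ yield
$$D_+z_j\ge\Gamma:=\frac{\omega_j}{p_j}\Big(\frac{\delta_j}{8}\Big)^{p_1}M^{1-\nu}.$$

2) Let $i<j$. If $|z_i|<\delta_jM/n$, then $\phi_j$ and $M_j$ are locally independent of $z_i$. Otherwise $z_i$ is differentiable, and (5) and (7) give
$$|\dot z_i|=\frac{\omega_i|z_{i+1}|^{p_{i+1}}}{p_i|z_i|^{p_i-1}}\le\frac{\omega_{j-1}}{p_j}\Big(\frac n{\delta_j}\Big)^{p_1}M^{1-\nu}\le\frac{\Gamma}{18n}.$$

3) The function $\phi_j$ increases in $z_j$ with slope at least $1-3\delta_j\ge1/4$. It is $n$-Lipschitz in $(z_1,\dots,z_{j-1})$ for the maximum norm. Thus $D_+\phi_j\ge\Gamma/4-\Gamma/18>0$. So the continuous function $\phi_j$ increases wherever it is negative, which proves the first claim.

The function $V=M_j-8\phi_j$ has slope at most $-1$ in $z_j$ and is $9n$-Lipschitz in the other variables. While $\phi_j<0$, we therefore have $D^+V\le-\Gamma/2$ and $M_j\le V\le9nM_j$. Hence $D^+(V^\nu)\le-c\,\omega_j$ with $c=c(n,p,\nu)>0$. This proves the second claim. ∎

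### B. Stabilization and tuning of the settling time

**Theorem 1.** *Under (7), the system (2), (4) is globally finite-time stable and $\Omega$ is positively invariant. There is a constant $\Theta$, independent of $x_0$, such that $x(t)=0$ for $t\ge\Theta M_n(x_0)^\nu$.*

*Proof.* Invariance follows from Lemma 1, applied for $j=n,n-1,\dots,1$.

Now let $x_0$ be arbitrary. Evaluating (5) at the indices that attain $M_n$ gives $D^+(M_n^\nu)\le n\omega_n$ away from the origin. Since $u_{\rm h}$ is odd, $-x(t)$ is also a solution. Apply Lemma 1 to both solutions for $j=n$, then for $j=n-1$, and so on. Each stage lasts at most a constant times the current value of $M_n^\nu$, so it multiplies $M_n^\nu$ by at most a constant.

After a time at most $\Theta M_n(x_0)^\nu$, both $\phi_1(x)\ge0$ and $\phi_1(-x)\ge0$ hold permanently. Then $x_1\equiv0$, and hence $x\equiv0$. The bound $M_n^\nu\le(1+n\omega_n\Theta)M_n(x_0)^\nu$ gives Lyapunov stability. ∎

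**Corollary 1.** *Let (7) hold, and let $x_0\in\operatorname{int}\Sigma_-$ and $T>0$. Choose $L\ge\max\{1,\Theta M_n(x_0)^\nu/T\}$ so large that*
$$\sum_{i\ge2}k_i\,|x_{0i}/L^{i-1}|^{1/p_i}\le k_1|x_{01}|^{1/p_1}.$$
*Then (6) steers $x_0$ to the origin by time $T$ without leaving $\Sigma_-$.*

*Proof.* The rescaled initial state has all $S_j\ge0$, so it lies in $\Omega$. Its value of $M_n$ is at most $M_n(x_0)$. Apply Theorem 1. ∎

For $p=0$ the feedback is also bounded and continuous off the origin, as required in [1, Sec. II].

### C. Gains inherited from a linear controller

**Proposition 1.** *Fix $\alpha\in(0,1)$ and $\bar k_1,\dots,\bar k_n>0$, and use (1) with $k_i=\bar k_i\lambda^{n+1-i}$. For all small $\lambda>0$, condition (7) holds. For all large $\lambda$, every solution from a rest state leaves $\Sigma_-$.*

*Proof.* The rate $\omega_i$ is a constant multiple of $\lambda^{1+(2n-2i+1)\nu}$. Each ratio in (7) is therefore a constant multiple of $\lambda^{-2\nu}$, which proves the first claim.

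For the second, homogeneity allows us to take $x_1(0)=-1$. Rescale time by (6) with $L=1/\lambda$. The gains become $\bar k_i\lambda^{-(i-1)(1-\alpha_i)}$. By the Arzelà–Ascoli theorem, any sequence of solutions with $\lambda\to\infty$ has a subsequence converging locally uniformly to a solution of $x_1^{(n)}=-\bar k_1\lceil x_1\rfloor^{\alpha_1}$ from rest. Such a solution reaches $x_1=0$ with positive velocity. ∎

Thus in (1) the parameter $\lambda$ changes the damping, and the speed should be set through $L$.

## V. Explicit safety filters

### A. The minimum filter in every order

**Theorem 2 (Finite-time safety filter).** *Let (7) hold. For every nominal control, $\Omega$ is positively invariant for (2)–(4). Moreover, let $T_0=\Theta M_n(x(\tau))^\nu$. If $u_{\rm nom}(t)\ge u_{\rm h}(x(t))$ at all $t\in[\tau,\tau+T_0]$ with $x(t)\ne0$, then $x(\tau+T_0)=0$.*

*Proof.* Away from the origin, (3) gives $u\le u_{\rm h}$. So Lemma 1 applies for $j=n,\dots,1$, including to solutions that reach or leave the origin. Under the additional hypothesis, $u=u_{\rm h}$ away from the origin on $[\tau,\tau+T_0]$, and the proof of Theorem 1 applies. ∎

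### B. The threshold for the gains of $(s+\lambda)^n$

**Theorem 3.** *Let $n\ge2$ and $\lambda>0$ with $\lambda\ne\sqrt e$. Let $u_{\rm h}$ be (1) with $k_i=\binom n{i-1}\lambda^{n+1-i}$. There is $\alpha_0=\alpha_0(n,\lambda)<1$ such that the following holds for all $\alpha\in(\alpha_0,1)$ and every initial rest state.*

- *If $\lambda<\sqrt e$, then for every nominal control, every solution of (2), (3) has $x_1<0$ as long as it has not reached the origin.*
- *If $\lambda>\sqrt e$, then for some nominal control a solution crosses $x_1=0$ with $x_2>0$ before reaching the origin.*

The linear loop has a pole of multiplicity $n$. We show that the fractional powers split it like the zeros of $\mathrm{He}_n$. The splitting is along the real axis if $\lambda<\sqrt e$ and along the imaginary direction otherwise.

Below, constants may depend on $n$ and $\lambda$ but not on $\nu$. Put
$$y=-x_1,\qquad m=n+1/\nu,\qquad \kappa=1-2\ln\lambda,\qquad \varepsilon=\sqrt{|\kappa|\nu}.$$
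While $y>0$, use the time $\sigma$ given by $d\sigma=\lambda y^{-1/m}dt$, and write $D$ or a prime for $d/d\sigma$. Define
$$Y=e^\sigma y,\qquad a_k=\frac{D^kY}{Y},\qquad b_i=\lambda^{-i}y^{i/m-1}\frac{d^iy}{dt^i}.$$
Then $a_0=b_0=1$ and
$$a_k'=a_{k+1}-a_1a_k,\qquad b_{i+1}=b_i'+(1-i/m)(a_1-1)b_i. \tag{9}$$
At a rest state, $a_1=\dots=a_{n-1}=1$.

With $\beta_i=1/(1+(n-i)\nu)$, substitution gives $u_{\rm h}-u=\lambda^ny^{1-n/m}F$, where
$$F=\sum_{i=0}^n\binom ni\lambda^{-i}\lceil\lambda^ib_i\rfloor^{\beta_i}.$$
So the filter enforces $F\ge0$, and $u=u_{\rm h}$ means $F=0$. Finally, put
$$\rho=\max\Big\{\sqrt\nu,\ \max_{1\le k<n}|a_k|^{1/k}\Big\},\qquad H(s)=\sum_j\frac{n!}{j!(n-2j)!}\Big(-\frac{\kappa\nu}2\Big)^js^{n-2j}.$$

**Lemma 2.** *For small $\nu$ and all values of $a_1,\dots,a_n$,*
$$|F-H(D)Y/Y|\le C\nu(\rho^{n-1}+\rho^n).$$

*Proof.* Give $a_k$ weight $k$ and $\nu$ weight $2$. By (9), $b_i$ is a polynomial of weighted degree at most $i$ in $a_1,\dots,a_i$, with coefficients polynomial in $1/m$. Also, $F-a_n$ does not depend on $a_n$. At $\nu=0$ we have $b_i=(D-1)^iY/Y$, so $F=a_n$.

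1) Let $\rho\ge\rho_0$ for a fixed $\rho_0>0$. Then $b_i$ differs from its value at $\nu=0$ by $O(\nu\rho^i)$. For $i<n$, use
$$|\lceil b\rfloor^{\beta_i}-b|\le C\nu\big(1+|b|\ln(2+|b|)\big).$$
This gives $F-a_n=O(\nu\rho^n)$. The same bound holds for $H(D)Y/Y-a_n$.

2) For small $\rho$, the function $F-a_n$ is analytic in $(a_1,\dots,a_{n-1},\nu)$. We compute its Taylor series.

Call a formal series in $\nu,a_1,a_2,\dots$ *regular* if, for every $k$, its terms of weight $k$ have coefficients that are polynomials in $i$ of degree at most $k$. Its *leading part*, marked by a hat, keeps the terms whose degree in $i$ equals their weight. Regular series form a ring, and taking the leading part is a ring homomorphism.

By (9), $B_i=(-1)^ib_i$ satisfies $B_0=1$ and
$$B_{i+1}-B_i=-(B_i'+a_1B_i)-\frac{i\nu}{1+n\nu}(1-a_1)B_i.$$
Differentiation raises the weight by one. Induction on the weight shows that $B$ is regular and that
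$$\partial_i\hat B=-(\hat B'+a_1\hat B)-\nu i\hat B.$$
Since $a_k'+a_1a_k=a_{k+1}$, the solution is $\hat B=e^{-\nu i^2/2}\sum_k(-i)^ka_k/k!$.

Next, $F=\sum_i(-1)^i\binom niZ_i$, where
$$Z_i=B_i\exp\big((\beta_i-1)(i\ln\lambda+\ln B_i)\big),\qquad \beta_i-1=\sum_{j\ge1}\big((i-n)\nu\big)^j.$$
The series $\beta_i-1$ and $i(\beta_i-1)$ are regular, with leading parts $0$ and $\nu i^2$. Hence $Z$ is regular and
$$\hat Z=e^{-\kappa\nu i^2/2}\sum_k(-i)^ka_k/k!.$$

The alternating binomial sum annihilates polynomials of degree below $n$ and sends $i^n$ to $(-1)^nn!$. So $F$ has no terms of weight below $n$, and its part of weight $n$ is $H(D)Y/Y$. All other terms have weight at least $n+1$. They are divisible by $\nu$ because $F=a_n$ at $\nu=0$. Their sum is therefore $O(\nu\rho^{n-1})$. ∎

**Lemma 3.** *There is $N\ge1$ such that the following holds for small $\nu$. Suppose that at some instant $y>0$,*
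$$a_1\le-N\sqrt\nu,\qquad |a_k|\le2^{-k-1}|a_1|^k\quad(2\le k<n), \tag{10}$$
*and that $u=u_{\rm h}$ afterwards. Then $y$ reaches zero with $\dot y<0$.*

*Proof.* Put $A=-a_1$ and $c_k=a_k/A^k$. While (10) holds, $\rho=A$. Lemma 2 with $F=0$ then gives $|c_n|\le C(N^{-2}+\sqrt\nu)\le2^{-n-1}$ for large $N$ and small $\nu$. By (9),
$$A'=(1-c_2)A^2,\qquad c_k'=A\big(c_{k+1}-(k-1-kc_2)c_k\big).$$
Here $|c_2|\le1/8$, so $k-1-kc_2\ge3/4$ for $k\ge2$. Hence (10) persists and $A'\ge\frac78A^2$.

The remaining $\sigma$-interval is therefore bounded. Since $y'=-(A+1)y$, the rate $d\sigma/dt$ is bounded below. So $y$ vanishes at a finite time $t_1$, and $A\to\infty$ there. Near $t_1$,
$$\frac{y\ddot y}{\dot y^2}=\frac{b_2}{b_1^2}\le\frac{a_2+2A+1}{(A+1)^2}\le\frac14.$$
Thus $y^{3/4}$ is concave in $t$, and $y\ge c(t_1-t)^{4/3}$ with $c>0$. As $y$ is $C^2$, this forces $\dot y(t_1)<0$. ∎

*Proof of Theorem 3.*

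1) *Let $\lambda<\sqrt e$.* Then $\kappa>0$ and $H(s)=\prod_k(s-\varepsilon\theta_k)$. Define
$$\psi_0=Y,\qquad \psi_k=(D-\varepsilon\theta_k)\psi_{k-1},\qquad q_k=\psi_k/\psi_{k-1}.$$
Let $\gamma$ and $\bar\gamma$ be the smallest and largest of the gaps $\gamma_k=\theta_{k+1}-\theta_k$, and put $\Lambda=3+2\bar\gamma/\gamma$. We claim that, while $y>0$,
$$q_k>\gamma\varepsilon/2\quad(1\le k<n),\qquad q_k<\Lambda q_{k+1}\quad(1\le k<n-1). \tag{11}$$
At rest $q_k=1-\varepsilon\theta_k$, so (11) holds initially for small $\nu$. While it holds, $(\ln\psi_{k-1})'=\varepsilon\theta_k+q_k$ keeps the denominators positive, and
$$(\ln q_k)'=\varepsilon\gamma_k+q_{k+1}-q_k,\qquad k<n. \tag{12}$$

Each $a_k$ is a fixed linear combination of the products $\varepsilon^{k-j}q_1\cdots q_j$ with $j\le k$. Hence (11) implies $|a_k|\le Cq_1\cdots q_k$ for $k<n$, and
$$\rho\le C(q_1\cdots q_{n-1})^{1/(n-1)}\le C'q_{n-1}.$$
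Lemma 2 and $F\ge0$ now give, for small $\nu$,
$$q_n\ge-C\nu(1+q_{n-1})\ge-q_{n-1}/2.$$

At a face $q_k=\gamma\varepsilon/2$, the right side of (12) is at least $q_k+q_{k+1}>0$. At a face $q_k=\Lambda q_{k+1}$,
$$\Big(\ln\frac{q_{k+1}}{q_k}\Big)'\ge-\varepsilon\bar\gamma+q_{k+2}+(\Lambda-2)q_{k+1}\ge q_{k+1}+q_{k+2}>0.$$
These derivatives are also positive near the respective faces. So no face can be reached, and (11) follows.

In particular, $b_1=q_1+\varepsilon\theta_1-1\ge-2$. Suppose that $y$ first vanishes at $t_1$ and $x(t_1)\ne0$. Then $y\sim c(t_1-t)^k$ and $\dot y\sim-ck(t_1-t)^{k-1}$ for some $1\le k<n<m$. This gives $b_1\to-\infty$, a contradiction.

2) *Let $\lambda>\sqrt e$.* The case $n=3$ is treated in Appendix B, so assume $n\ne3$. Now $H(s)=\varepsilon^nP(s/\varepsilon)$, where $P(s)=\prod_k(s-\mathrm i\theta_k)$.

Let $g$ and $g_R$ solve $P(d/ds)g=0$ with initial derivatives $(0,\dots,0,1)$ and $(1,R,\dots,R^{n-1})$, respectively. By Lemma 4 in Appendix A, $g$ is negative somewhere on $(0,\infty)$. Since $R^{1-n}g_R\to g$, the same is true of $g_R$ for large $R$.

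Comparing initial data gives $dg_R/ds=Rg_R-P(R)g$. For $R>0$, a multiple zero of $g_R$ is thus one of the countably many zeros of $g$. For fixed $s$, the value $g_R(s)$ is a nonzero polynomial in $R$. So we can fix an arbitrarily large $R$ for which the first positive zero $s_0$ of $g_R$ is simple.

We first steer the system to the state $a_k=(R\varepsilon)^k$. Choose a smooth function $r(\sigma)\in[R\varepsilon,1]$ that equals $1$ initially and $R\varepsilon$ eventually, with $|D^kr|\le\eta r^{k+1}$ for $1\le k<n$. It can be built by concatenating slow transitions, each of which reduces $r$ by at most a factor of two. Along $Y=y(0)\exp\int r\,d\sigma$, Lemma 2 gives
$$F=r^n\big(1+O(\eta)+O(R^{-2})+O(\sqrt\nu)\big).$$
This is positive if $\eta$ and $\nu$ are small and $R$ is large. Take $u_{\rm nom}$ to be the control that generates this motion. The filter passes it unchanged.

Then switch $u_{\rm nom}$ to a constant so large that $u=u_{\rm h}$ on the bounded motion considered below. Normalize $Y$ to $1$ at the switch, and measure the time $s=\varepsilon\sigma$ from there. Fix a small $h>0$. While $Y$ and its first $n-1$ derivatives in $s$ stay near those of $g_R$ on $[0,s_0-h]$, we have $\rho=O(\varepsilon)$. Lemma 2 then gives $P(d/ds)Y=O(\varepsilon)$. Consequently $Y\to g_R$ in $C^{n-1}[0,s_0-h]$ as $\nu\to0$.

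At $s_0-h$, the limit of $a_1/\varepsilon$ is $-1/h+O(1)$. For $2\le k<n$, the limit of $a_k/|a_1|^k$ is $O(h)$. Choosing first $h$ and then $\nu$ small gives (10), and Lemma 3 completes the proof. ∎

## VI. Example: double integrator

For $n=2$, where laws of this type go back to Haimo [14], the threshold can be computed for every $\alpha$. Put $w=-y^{1/m-1}\dot y$. The filter gives
$$y^{1/m}\dot w\le\frac{w^2}{2-\alpha}+k_1-k_2\lceil w\rfloor^\alpha,$$
with equality when $u=u_{\rm h}$. At rest, $w=0$.

If the right side has a positive zero, then $w$ stays below it. As in part 1 above, $y$ can then first vanish only at the origin. If there is no such zero, then $w$ blows up under $u=u_{\rm h}$ and $y\ddot y/\dot y^2\to0$. The output then crosses zero as in Lemma 3.

A positive zero exists exactly when $k_2$ is at least the minimum of $w^{2-\alpha}/(2-\alpha)+k_1w^{-\alpha}$, which is attained at $w^2=\alpha k_1$. The exact condition is therefore
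$$k_2\ge\frac{2\,k_1^{1-\alpha/2}}{(2-\alpha)\,\alpha^{\alpha/2}}.$$
For $k_1=\lambda^2$ and $k_2=2\lambda$ it becomes
$$\lambda\le\lambda_*(\alpha)=\big((2-\alpha)\alpha^{\alpha/2}\big)^{1/(1-\alpha)}.$$
As $\alpha\to1$ we have $\lambda_*\to\sqrt e\approx1.65$, in agreement with Theorem 3. At $\alpha=1/2$, $\lambda_*\approx1.59$. So the gains $k_1=k_2=4$ used in the simulations of [1] overshoot when inserted in (1) with this exponent.

## VII. Conclusions

Finite-time nonovershooting control of the integrator chain needs neither an implicit norm nor a two-sided filter. The Bhat–Bernstein law achieves it in every order and for every exponent, provided its gains satisfy (7). The linear tuning by $(s+\lambda)^n$ transfers only in part: for exponents near $1$, its safety from rest ends at $\lambda=\sqrt e$.

Some limitations remain. The constant in (7) is very conservative, and the restraint time in Theorem 2 depends on the state. Theorem 3 does not estimate $\alpha_0$, cover $\lambda=\sqrt e$, or describe the motion after the first arrival at the origin. The algorithms of [8] and [9] are not treated here.

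## VIII. Appendix

### A. Sign of the limiting impulse response

**Lemma 4.** *For $n\ge2$ with $n\ne3$, the function $g$ in the proof of Theorem 3 takes a negative value on $(0,\infty)$.*

*Proof.* We have $g(s)=\sum_kc(\theta_k)e^{\mathrm i\theta_ks}$, where $c(\theta_k)=1/P'(\mathrm i\theta_k)$. For even $n$, this is a nonzero real trigonometric sum of mean zero, which proves the claim.

For odd $n$, the coefficients are real, even in $\theta_k$, alternating in sign, and of modulus $1/|\mathrm{He}_n'(\theta_k)|$.

For $n=5$, the positive frequencies are $\theta_{4,5}=\sqrt{5\mp\sqrt{10}}$, and their ratio is irrational. Kronecker's theorem gives
$$\inf_{s>0}g=c(0)-2|c(\theta_4)|-2|c(\theta_5)|<g(0)=0.$$

Let $n\ge7$ be odd, and let $\vartheta$ be the least positive zero of $\mathrm{He}_n$. The function $f(t)=e^{-t^2/4}\mathrm{He}_n(t)$ solves $f''+Wf=0$ with $W=n+\frac12-\frac{t^2}4$ [15]. We use three consequences.

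- Since $W$ decreases on $t>0$, Sturm comparison shows that the next zero exceeds $2\vartheta$.
- The quantity $f'^2+Wf^2$ decreases on $t>0$, so $|c(\vartheta)|\ge e^{-\vartheta^2/4}|c(0)|$.
- By Sturm comparison, $\vartheta$ decreases as the odd order $n$ grows. The polynomial $\mathrm{He}_7(t)/t=t^6-21t^4+105t^2-105$ changes sign between $t^2=0$ and $t^2=4/3$. Hence $\vartheta^2<4/3<2\ln2$.

So $2\vartheta$ is not a frequency of $g$, and $\sqrt2\,|c(\vartheta)|>|c(0)|$. The mean of $g(s)(2\cos\vartheta s\pm\sqrt2)^2$ over $(0,\infty)$ equals $4c(0)\pm4\sqrt2\,c(\vartheta)$. It is negative for one choice of sign. ∎

### B. Overshoot for the triple integrator

Let $n=3$ and $\ell=\ln\lambda>1/2$. Here $g$ is a positive multiple of $1-\cos\sqrt3s$, so one more term of the expansion is needed. We show that $u=u_{\rm h}$ itself overshoots from rest.

From (9),
$$B_1=1-a_1,\qquad B_2=1-2a_1+a_2-B_1^2/m,$$
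$$B_3=1-3a_1+3a_2-a_3-\tfrac4mB_1(a_2-a_1^2)-\big(\tfrac3m-\tfrac2{m^2}\big)B_1^3.$$
Put $\omega=\sqrt3\,\varepsilon$. Expanding $F=1-3Z_1+3Z_2-Z_3$ through weight four turns $F=0$ into
$$Y'''+\omega^2Y'=E,\qquad E=\nu\big[(6\ell-1)Y''+Y'^2/Y-\nu Y\big]+O(\nu\rho^3Y).$$
The remainder bound holds for all $\rho$, by the two cases in the proof of Lemma 2. The quantity $J=2YY''-Y'^2+\omega^2Y^2$ satisfies $J'=2YE$.

1) Normalize $Y(0)=Y'(0)=Y''(0)=1$. Fix a small $h>0$ and put $\sigma_1=(2\pi-h)/\omega$. For $E=0$ the solution is
$$Y_0=1+\frac{\sin\omega\sigma}{\omega}+\frac{1-\cos\omega\sigma}{\omega^2}.$$
For small $\nu$, on $[0,\sigma_1]$ it satisfies $Y_0\ge c_h(1+\sigma)^2$ and $|D^kY_0|\le C(1+\sigma)^{2-k}$ for $k\le2$.

While $Y$ obeys the same bounds with relaxed constants, $\rho\le C_h/(1+\sigma)$ and $|E|\le C_h\nu$. Variation of constants then gives
$$|D^k(Y-Y_0)|\le C_h\nu\sigma^{3-k}=o\big((1+\sigma)^{2-k}\big).$$
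So the bounds persist up to $\sigma_1$. As $\nu\to0$, we obtain
$$\frac{\omega^3}{2\nu}J(\sigma_1)\to\int_0^{2\pi-h}\Big[(6\ell-1)(1-\cos s)\cos s+\sin^2s-\frac{(1-\cos s)^2}{3|\kappa|}\Big]ds.$$
At $h=0$ the integral equals $-\pi(6\ell-2+1/|\kappa|)<-\pi$. Put $J_0=\pi\nu/\omega^3$, which tends to infinity as $\nu\to0$. For small $h$ and then small $\nu$, we have $J(\sigma_1)\le-2J_0$.

2) At $\sigma_1$, the values of $Y,Y',Y''$ are $h^2/(2\omega^2)$, $-h/\omega$ and $1$, up to small relative errors. Continue the solution while
$$YY''/Y'^2>1/8,\qquad J<-J_0,\qquad 1/2<Y''<2.$$
During this stage $Y'^2>J_0$, so $Y'<0$, and $Y>Y'^2/16>J_0/16$. It follows that $\rho^2Y\le C$ and $|E|\le C\nu$, with $C$ independent of $h$.

Since $Y''>1/2$, the stage lasts at most $4h/\omega$. Over it, $Y''$ changes by $O(h^2)+o(1)$ and $J$ changes by $O(h^3J_0)$. For small $h$, it therefore ends with $YY''/Y'^2=1/8$. At that instant
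$$-a_1=8Y''/|Y'|\ge2\omega/h.$$
Thus (10) holds for small $h$, and Lemma 3 applies. ∎

### C. The diagonal certificate of [1]

This subsection concerns the arXiv version of [1] and is not used in the proofs above. The filter theorems there require a matrix $\tilde P=\operatorname{diag}\{\pi_1,\dots,\pi_n\}\succ0$ satisfying [1, (48)]:
$$\tilde P(\lambda I-A)+(\lambda I-A)^{\rm T}\tilde P\succ0,\qquad \tilde PM+M^{\rm T}\tilde P\succ0.$$
Here $A$ is the upper shift matrix, $G=\operatorname{diag}\{n,\dots,1\}$, and $M=G+\lambda(nI-G)A^{\rm T}$.

Both matrices are tridiagonal. The $(i,i+1)$ entry of the first is $-\pi_i$, whereas [1, (50)] has $-\pi_{i+1}$. After scaling the diagonals to one, the squared $(i,i+1)$ entries of the two matrices are
$$\xi_i=\frac{\pi_i}{4\lambda^2\pi_{i+1}},\qquad \zeta_i=\frac{i^2\lambda^2\pi_{i+1}}{4(n-i+1)(n-i)\pi_i}.$$
Positivity of the trailing $3\times3$ minors requires $\xi_{n-2}+\xi_{n-1}<1$ and $\zeta_{n-2}+\zeta_{n-1}<1$. The Cauchy–Schwarz inequality then gives
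$$\sqrt{\xi_{n-2}\zeta_{n-2}}+\sqrt{\xi_{n-1}\zeta_{n-1}}=\frac{n-2}{4\sqrt6}+\frac{n-1}{4\sqrt2}<1.$$
This fails for every $n\ge5$. The argument says nothing against nondiagonal solutions.
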